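# On the Parallel Dynamics of Q-State Potts and Q-Ising Neural Networks over Exponentially Long Times at Small Loading

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel dynamics of Hebbian Potts and Q-Ising networks of $N$ neurons is treated rigorously at nonzero temperature for arbitrary $Q$. The mean connectivity may lie anywhere between $(\log N)^3$ and $N$, with any degree of symmetry, and the number of patterns is proportional to it. Exact evolution equations, feedback included, are first established for every fixed number of steps. The main result is that they stay valid uniformly up to times exponential in $N$. This is proved at small loading, when the initial overlap is attracted by a stable state of the unloaded network, and at any loading when the temperature is high enough. In these regimes the order parameters converge geometrically, and the initial configuration is forgotten in $O(\log N)$ steps. For symmetric networks the limit satisfies replica-symmetric fixed-point equations. For Potts networks the small-loading result covers every positive temperature below the zero-loading retrieval temperature.

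## 1. INTRODUCTION

Networks of Potts and Q-Ising neurons are the standard models of associative memory for patterns with more than two colors or gray levels. Bollé, Vinck, and Zagrebnov (ref. 1) computed the first step of their parallel dynamics in the fully connected case. Following Derrida, Gardner, and Zippelius (ref. 2), they showed that this step can be iterated under extreme asymmetric dilution. The iteration needs the ancestors of a neuron to form a tree. It therefore excludes feedback, and the number of steps is fixed before $N\to\infty$.

Feedback was later included in the recursive scheme of ref. 3, which turned out to be a short-memory approximation (ref. 4). The full equations are known from nonrigorous generating-functional calculations (refs. 4–7). Equations of this type have been proved for first-order algorithms on random matrices (refs. 8 and 9) and for block updating of the Sherrington–Kirkpatrick model (ref. 10), for a bounded or slowly growing number of steps.

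Results of a different kind are available for long times. At small loading a Hopfield network stays close to a stored pattern (refs. 11 and 12), and its Gibbs states are replica symmetric in suitable regions (refs. 13 and 14). Rapid mixing of sequential Ising dynamics follows from spectral conditions (refs. 15 and 16), and has recently been obtained within a single phase (ref. 17). In ref. 18 the mean-field limit of a Langevin dynamics is linked to the replica-symmetric free energy of a spin glass. We know of no earlier proof that exact evolution equations describe an extensively loaded Hebbian network with feedback uniformly over long times.

Here we give such a proof for both models, at nonzero temperature and connectivity at least $(\log N)^3$. It applies at small loading in the basin of a stable zero-loading state, and at any loading when the temperature is high enough. The time horizon is exponential in $N$, which is the largest possible order. The key is an estimate showing that one parallel step contracts variances. It is in the spirit of the Bakry–Émery method (compare ref. 16), but it is local and does not use reversibility.

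Section 2 defines the networks and derives the evolution equations for finitely many steps. Section 3 contains the main result, Theorem 2. Section 4 derives the fixed-point equations of symmetric networks. In Section 5 we check the hypotheses for the two types of neurons and state what remains open.

## 2. PARALLEL DYNAMICS FOR A FINITE NUMBER OF STEPS

### 2.1. The Model

The neurons $\sigma_1,\dots,\sigma_N$ take values in a set $S\subset\mathbb R^d$ of $Q\ge2$ points. The pattern variables $\xi_i^\mu\in\mathbb R^d$, $\mu\le p$, are i.i.d., take finitely many values, and have mean zero and covariance $I$. Given $\theta:S\to\mathbb R$ and $0<\beta=1/T<\infty$, put

$$\gamma(s|h)=\frac{e^{\beta[h\cdot s-\theta(s)]}}{\sum_{s'\in S}e^{\beta[h\cdot s'-\theta(s')]}}. \tag{1}$$

Let $g(h)$ and $V(h)$ be the mean and the covariance matrix of this law. For $h=(h_1,\dots,h_N)$ they act site by site, and we write $\nu_h=\bigotimes_i\gamma(\cdot|h_i)$. The couplings are the $d\times d$ blocks

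$$J_{ij}=\frac{c_{ij}}{c}\,\Xi_{ij}\quad(i\ne j),\qquad J_{ii}=0,\qquad \Xi_{ij}=\sum_{\mu=1}^p\xi_i^\mu(\xi_j^\mu)^{\mathsf T}. \tag{2}$$

The pairs $(c_{ij},c_{ji})\in\{0,1\}^2$, $i<j$, are i.i.d. and independent of the patterns, with $Ec_{ij}=Ec_{ji}=c/N$. We assume

$$(\log N)^3\le c\le N,\qquad \frac pc\to\alpha\in(0,\infty),\qquad \frac cN\to\rho,\qquad \Pr\{c_{ji}=1\mid c_{ij}=1\}\to\varepsilon. \tag{3}$$

Full connectivity gives $\rho=\varepsilon=1$, and extreme asymmetric dilution gives $\rho=\varepsilon=0$.

In one parallel step, $\sigma(t+1)$ is drawn from $\nu_{h(t)}$, where $h(t)=J\sigma(t)$. We denote this Markov kernel by $P$. The overlaps and the activity are

$$m^\mu(\sigma)=\frac1N\sum_i\xi_i^\mu\cdot\sigma_i,\qquad \mathbf m=(m^\mu)_{\mu\le p},\qquad a(\sigma)=\frac1N\sum_i|\sigma_i|^2 .$$

Unless stated otherwise, the pairs $(\xi_i^1,\sigma_i(0))$ are i.i.d. with a fixed law and are independent of the other patterns and of the graph. We put $m_0=E\,\xi_i^1\cdot\sigma_i(0)$.

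Both models of ref. 1 are included.

- *Potts network.* Take $d=Q-1$ and $\theta=0$. Let $S$ be the simplex with $s\cdot s'=Q\delta_{ss'}-1$, and let $\xi$ be uniform on $S$.
- *Q-Ising network.* Take $d=1$ and $\theta(s)=bs^2$, and normalize the patterns to unit variance. Our $\beta$ is then half that of ref. 1.

The letter $L$ denotes constants depending only on $S$, $\theta$, and the pattern law. The letter $K$ denotes constants that may depend on the other fixed parameters, but not on $N$. "With high probability" (w.h.p.) means with probability tending to one.

None of the arguments below is affected if $J$ is multiplied by $1+O(1/N)$. They therefore apply, with the same limits, after one or two neurons have been deleted.

### 2.2. The Evolution Equations

Consider a single neuron for which $(\xi,\sigma(0))$ has the initial law above, and

$$h(t)=\xi m(t)+\eta(t)+\sum_{u<t}R(t,u)\sigma(u),\qquad \sigma(t+1)\sim\gamma(\cdot|h(t)). \tag{4}$$

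Here $\eta$ is a centered Gaussian process, independent of $(\xi,\sigma(0))$, with covariance $D(t,u)I$. With $\psi(t)=\beta[\sigma(t+1)-g(h(t))]$, we require

$$m(t)=E\,\xi\cdot\sigma(t),\qquad C(t,u)=E\,\sigma(t)\cdot\sigma(u),\qquad G(t,u)=E\,\sigma(t)\cdot\psi(u), \tag{5}$$

$$\begin{aligned}D&=\alpha\rho\,(I-G)^{-1}C(I-G^{\mathsf T})^{-1}+\alpha(1-\rho)C,\\ R&=\alpha\rho\,G(I-G)^{-1}+\alpha(\varepsilon-\rho)G.\end{aligned} \tag{6}$$

Note that $G(t,u)=0$ for $u\ge t$. The kernels up to time $t-1$ determine (5), and then (6), up to time $t$. So the system has a unique solution. We put $a(t)=C(t,t)$.

**Theorem 1.** For all $\alpha$, $\beta$ and every fixed $n$, the empirical law over $i$ of $(\xi_i^1,(\sigma_i(t),h_i(t))_{t\le n})$ converges weakly, in probability, to the law defined by (4)–(6). Moreover, $\max_{\mu\ge2}|m^\mu(\sigma(t))|\to0$ in probability for each $t$.

For $\rho=\varepsilon=0$ we have $R=0$ and $D=\alpha C$. The field is then distributed as

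$$h(t)=\xi m(t)+\sqrt{\alpha a(t)}\,z, \tag{7}$$

with $z$ standard Gaussian, which gives the recursion of ref. 1. For $t=0$, formula (7) holds in every architecture and gives the one-step result of ref. 1. The form of (4)–(6) is that predicted in refs. 4–6.

### 2.3. Estimates on the Couplings

Let $A$ be the $Nd\times p$ matrix with entries $\xi_i^\mu/\sqrt N$, and let $\tilde A$ be $A$ without its first column. Then $\mathbf m(\sigma)=A^{\mathsf T}\sigma/\sqrt N$ and

$$J=AA^{\mathsf T}-B+W.$$

Here $B$ is block diagonal with blocks $\Xi_{ii}/N$, and $W_{ij}=w_{ij}\Xi_{ij}$ with $w_{ij}=c_{ij}/c-1/N$ and $w_{ii}=0$. By (3),

$$cN\,Ew_{ij}^2\to1-\rho,\qquad cN\,Ew_{ij}w_{ji}\to\varepsilon-\rho. \tag{8}$$

We use the notation

$$[x,y]=\frac{x\cdot y}N,\qquad [x,y]'=\sum_{\mu\ge2}m^\mu(x)m^\mu(y),\qquad \Gamma(\delta)=\sqrt{\alpha\delta\log(e/\delta)}+\delta\log(e/\delta).$$

A subscript $\Lambda$ restricts a vector, or the rows of a matrix, to the set of sites $\Lambda$. Norms are Euclidean or operator norms.

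**Lemma 1.** Fix $\delta\in(0,1]$, and let $y$ be a vector with $|y_i|\le L$ that is independent of the patterns $\mu\ge2$. The following hold w.h.p.

(a) $\max_{i,j}\|\Xi_{ij}-p\delta_{ij}I\|\le L\sqrt{p\log N}$ and $\max_i\sum_{j\ne i}\|\Xi_{ij}\|^2\le LpN$. In particular, $\max\|J_{ij}\|\to0$.

(b) For all $\Lambda$ with $|\Lambda|\le\delta N$,
$$\|A_\Lambda A_\Lambda^{\mathsf T}-p/N\|\le L\Gamma(\delta),\qquad \|((\tilde A\tilde A^{\mathsf T}-p/N)y)_\Lambda\|\le L\Gamma(\delta)\sqrt N .$$

(c) $[y,y]'\le L\alpha$.

(d) $\|(w_{ij})\|\to0$, $\|W\|\le L\sqrt\alpha$, and $\|A\|+\|J\|\le L(1+\sqrt\alpha)$.

*Proof.* The first bound in (a) is Hoeffding's inequality. The second is Bernstein's inequality, since given the variables at site $i$ the matrices $\Xi_{ij}/\sqrt p$, $j\neq i$, are independent and sub-Gaussian.

For fixed unit vectors $x,x'$, the products $(\xi^\mu\cdot x)(\xi^\mu\cdot x')$ are independent and subexponential, with mean $x\cdot x'$. Hence $x\cdot(AA^{\mathsf T}-p/N)x'$ exceeds $u$ in modulus with probability at most $2\exp[-N\min(u^2/\alpha,u)/L]$. The same holds for $\tilde A$, with $p-1$ in place of $p$. The unit spheres belonging to the sets $\Lambda$ have $1/4$-nets with at most $\exp[LN\delta\log(e/\delta)]$ points altogether. A union bound gives (b).

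Given $y$, the variable in (c) has mean at most $Lp/N$ and variance at most $Lp/N^2$. This proves (c).

For (d) we use the following bound (ref. 19, Corollary 3.12 and Remark 3.13). Let an $N\times N$ matrix $X$ have independent centered entries bounded by $a_2$, with variances summing to at most $a_1^2$ in each row and column. Then
$$\Pr\{\|X\|\ge La_1+u\}\le2Ne^{-u^2/(La_2^2)}.$$
Condition on the patterns and apply this to the two triangular parts of each of the $d^2$ scalar components of $W$. By (a) we may take $a_1^2=L\alpha$ and $a_2^2=L\alpha(\log N)/c$. For $(w_{ij})$ take $a_1^2=a_2=1/c$. The bounds on $A$ and $J$ now follow from (a) and from (b) with $\delta=1$. ∎

**Lemma 2.** For fixed $t$, $\max_{\mu\ge2}|m^\mu(\sigma(t))|\to0$ in probability.

*Proof.* Fix $\mu\ge2$. Let $\tilde\sigma(t)$, with fields $\tilde h(t)$, be the dynamics with the same initial state and with pattern $\mu$ removed from (2). Couple the two updates optimally and independently at each site. Let $\delta_t$ be the fraction of sites at which the configurations differ. On the event of Lemma 1,
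$$N^{-1/2}\|h(t)-\tilde h(t)\|\le K\sqrt{\delta_t}+L|m^\mu(\tilde\sigma(t))|+o(1),$$
uniformly in $\mu$. The process $\tilde\sigma$ is independent of pattern $\mu$. By Hoeffding's inequality, outside an event of probability $3e^{-\sqrt N/L}$,
$$|m^\mu(\tilde\sigma(t))|\le N^{-1/4},\qquad \delta_{t+1}\le KN^{-1/2}\|h(t)-\tilde h(t)\|+N^{-1/4}.$$
Induction gives $\delta_t=o(1)$, hence $m^\mu(\sigma(t))=o(1)$. A union bound over $\mu$ completes the proof. ∎

### 2.4. Derivation of the Evolution Equations

We use a form of the dynamical cavity method (ref. 20). Split the field as
$$h_i(t)=\xi_i^1m^1(\sigma(t))+h_i'(t)+(W\sigma(t))_i,\qquad h'(t)=(\tilde A\tilde A^{\mathsf T}-B)\sigma(t).$$
Put $\psi_i(t)=\beta[\sigma_i(t+1)-g(h_i(t))]$. Let $\mathcal K_N$ be the collection of random kernels, indexed by $t,u\le n$,
$$m_N(t)=m^1(\sigma(t)),\qquad C_N(t,u)=[\sigma(t),\sigma(u)],\qquad D_N'(t,u)=[\sigma(t),\sigma(u)]',$$
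$$G_N(t,u)=[\sigma(t),\psi(u)]1_{u<t},\qquad R_N'(t,u)=[\sigma(t),\psi(u)]'1_{u<t}.$$
These kernels are bounded w.h.p.

For any value $\mathcal K=(m,C,D',G,R')$, let $E_{\mathcal K}$ refer to the single neuron with fields
$$h'=\eta'+R'\sigma,\qquad h=\xi m+h'+\eta''+\alpha(\varepsilon-\rho)G\sigma .$$
Here $\eta'$ and $\eta''$ are independent centered Gaussian processes with covariances $D'$ and $\alpha(1-\rho)C$ in each component. Finally, let $X_i=(\xi_i^1,\sigma_i(0),(\sigma_i(t+1),h_i(t),h_i'(t))_{t\le n})$.

**Lemma 3.** For bounded Lipschitz $\varphi$, $N^{-1}\sum_i\varphi(X_i)-E_{\mathcal K_N}\varphi\to0$ in probability.

*Proof.* By exchangeability it suffices to prove
$$E\prod_{k=1,2}\big(\varphi(X_k)-E_{\mathcal K_N}\varphi\big)\to0. \tag{9}$$

Let $\Pr^\circ$ be the law under which the disorder and the initial state are unchanged, while the sites $i\ge3$ evolve with the neurons 1 and 2 deleted. A circle marks quantities of this smaller network. Until the last step of the proof, $o(1)$ refers to $\Pr^\circ$-probability.

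Prescribe paths $s=(s_1,s_2)$ for the two deleted neurons, with $s_k(0)=\sigma_k(0)$. The true probability of the complete path is the $\Pr^\circ$-probability of the remaining path multiplied by
$$\mathcal L(s)=\prod_{k,t}\gamma(s_k(t+1)|h_k(t))\prod_{i\ge3,\,t}\frac{\gamma\big(\sigma_i(t+1)\,\big|\,h_i^\circ(t)+\sum_kJ_{ik}s_k(t)\big)}{\gamma(\sigma_i(t+1)\,|\,h_i^\circ(t))}.$$
By Lemma 1, $\sum_i\|J_{ik}\|^3=o(1)$. Taylor's formula shows that the logarithm of the second product is
$$\sum_{k,t}\hat\eta_k(t)\cdot s_k(t)-\frac{\beta^2}2\sum_{k,l,t}\sum_{i\ge3}J_{ik}s_k(t)\cdot V(h_i^\circ(t))J_{il}s_l(t)+o(1), \tag{10}$$
where
$$\hat\eta_k(t)=\sum_\mu\xi_k^\mu m^\mu(\psi^\circ(t))+\sum_{i\ge3}w_{ik}\Xi_{ki}\psi_i^\circ(t).$$
Up to $o(1)$, the fields at site $k$ are $h_k'=\eta_k'$ and $h_k=\xi_k^1m^\circ+\eta_k'+\eta_k''$, with
$$\eta_k'(t)=\sum_{\mu\ge2}\xi_k^\mu m^\mu(\sigma^\circ(t)),\qquad \eta_k''(t)=\sum_{i\ge3}w_{ki}\Xi_{ki}\sigma_i(t).$$

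*The quadratic term.* For bounded matrices $T_i$ determined by the smaller network,
$$\frac1{cN}\sum_{i\ge3}\Xi_{ki}T_i\Xi_{il}=\delta_{kl}\,\frac\alpha N\sum_{i\ge3}(\operatorname{tr}T_i)\,I+o(1). \tag{11}$$
Indeed, the left side equals $\sum_{\mu,\nu}M_{\mu\nu}\xi_k^\mu(\xi_l^\nu)^{\mathsf T}$ with $M=A^{\circ\mathsf T}\operatorname{diag}(T_i)A^\circ/c$. Its conditional mean is $\delta_{kl}(\operatorname{tr}M)I$, which Lemma 1(a) evaluates. Its conditional variance is at most $Lp\|M\|^2=o(1)$.

Put $v(t)=\beta^2N^{-1}\sum_{i\ge3}\operatorname{tr}V(h_i^\circ(t))$. Condition on everything except the edges at the sites 1 and 2. The sum over $i$ in (10) then has independent, uniformly small terms, whose absolute means have a bounded sum. It can thus be replaced by its mean. We have $Ec_{ik}c_{il}/c^2=1/(cN)$ for $k=l$, and $1/N^2$ otherwise. By (11), the expression (10) equals
$$\sum_{k,t}\Big(\hat\eta_k(t)\cdot s_k(t)-\tfrac12\alpha v(t)|s_k(t)|^2\Big)+o(1). \tag{12}$$

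*The Gaussian limit.* Given the disorder and the past, the $\psi_i^\circ(t)$ are independent, bounded, and centered. Hoeffding's inequality gives $\max_\mu|m^\mu(\psi^\circ(t))|=o(1)$. Computing conditional means, with conditional variances $O(1/N)$, we find for $u\le t$, up to $o(1)$,
$$[\sigma^\circ(u),\psi^\circ(t)]=[\sigma^\circ(u),\psi^\circ(t)]'=0,$$
$$[\psi^\circ(u),\psi^\circ(t)]=v(t)\delta_{ut},\qquad[\psi^\circ(u),\psi^\circ(t)]'=\alpha\rho\,v(t)\delta_{ut}.$$

Pass to a subsequence along which $(\mathcal K^\circ,v)$ converges in law, and call the limit $(\mathcal K,v)$. Apply Lindeberg's theorem first to the sums over edges, given all patterns and the smaller network. By (8) and (11), their limiting covariances do not depend on the patterns at the sites 1 and 2. Then apply it to the sums over $\mu$, whose coefficients are uniformly small by Lemma 2.

In the limit, given $(\mathcal K,v)$, the triples $(\eta_k',\eta_k'',\hat\eta_k)$ are centered Gaussian. They are independent of each other and of the pairs $(\xi_k^1,\sigma_k(0))$. The pair $(\eta',\eta'')$ has the law used in $E_{\mathcal K}$. The remaining covariances are the following multiples of the identity:
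$$E\hat\eta(t)\hat\eta(u)=\alpha v(t)\delta_{tu},\qquad E\eta'(t)\hat\eta(u)=R'(t,u),\qquad E\eta''(t)\hat\eta(u)=\alpha(\varepsilon-\rho)G(t,u).$$

*Conclusion.* In the limit, the exponential of (12) is a normalized Gaussian tilt. It shifts $\eta_k'$ by $R's_k$ and $\eta_k''$ by $\alpha(\varepsilon-\rho)Gs_k$. Weighting by the limit of $\mathcal L(s)$ and summing over $s$ therefore produces two independent copies of the process $E_{\mathcal K}$.

In particular, the limit of $\sum_s\mathcal L(s)$ has mean one. These variables are nonnegative and have mean one for every $N$, so they are uniformly integrable.

Restoring the two neurons changes $\sigma(t)$ and $\psi(t)$ by vectors of bounded norm, so $\mathcal K_N-\mathcal K^\circ=o(1)$. Since $E_{\mathcal K}\varphi$ is continuous in $\mathcal K$, we may pass to the limit in (9), and the limit is zero. ∎

*Proof of Theorem 1.* Since $\|h'(t)\|^2\le KN$ w.h.p., truncation extends Lemma 3 to a bounded Lipschitz function times a component of $h'(t)$. Every limit in law $\mathcal K$ of $\mathcal K_N$ satisfies (5) almost surely, with $E=E_{\mathcal K}$. Moreover, for vectors $y$ with bounded components,
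$$[y,\sigma(t)]'=[y,\,h'(t)+\alpha\rho\,\sigma(t)]+o(1). \tag{13}$$
Taking $y=\psi(u)$ and $y=\sigma(u)$ gives
$$R'(t,u)=E_{\mathcal K}\,\psi(u)\cdot(h'(t)+\alpha\rho\sigma(t)),\qquad D'(t,u)=E_{\mathcal K}\,\sigma(u)\cdot(h'(t)+\alpha\rho\sigma(t)).$$

The variable $\psi(u)$ is centered given the Gaussian processes, so $E_{\mathcal K}\psi(u)\cdot\eta'(t)=0$. It is also the gradient, with respect to $\eta'(u)$, of the logarithm of the path probability. Gaussian integration by parts therefore gives $E_{\mathcal K}\sigma(u)\cdot\eta'(t)=(D'G^{\mathsf T})(t,u)$. Hence
$$R'=(R'+\alpha\rho I)G,\qquad D'=D'G^{\mathsf T}+(R'+\alpha\rho I)C .$$
The solutions $D'$ and $R'$ are the first terms in (6). Thus $\mathcal K$ is given by the unique solution of (4)–(6), and $\mathcal K_N\to\mathcal K$ in probability. Lemmas 2 and 3 finish the proof. ∎

## 3. PARALLEL DYNAMICS OVER EXPONENTIALLY LONG TIMES

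### 3.1. The Main Result

At zero loading the overlap evolves by the map $F(u)=E\,\xi\cdot g(u\xi)$. Define
$$\lambda(u)=F'(u)=\beta E\,\xi\cdot V(u\xi)\xi,\qquad \chi(u)=\beta E\operatorname{tr}V(u\xi).$$
These are the amplification factors for a change in the main overlap and in any other overlap, respectively. We consider three regimes.

**(A) Small loading.** The architecture is any one satisfying (3). The iterates $F^n(m_0)$ converge to a point $m^*$ with $\lambda(m^*)<1$ and $\chi(m^*)<1$, and $\alpha\le\alpha_0(\beta,m_0)$.

**(B) Full connectivity and low temperature.** Here $c=N$. For each value of $\xi$, the function $s\mapsto u\,\xi\cdot s-\theta(s)$ has one and the same unique maximizer $s^*(\xi)$ for $u=m_0$ and for $u=m^*:=E\,\xi\cdot s^*(\xi)$. Moreover, $\beta\ge\beta_0(m_0)$ and $\alpha\le\alpha_1(m_0)/\log\beta$.

**(C) High temperature.** The architecture is any one satisfying (3), and $\beta(1+\sqrt\alpha)\le\beta_1$.

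Let $e_1$ be the first unit vector of $\mathbb R^p$, and put $U^0=\{\sigma:|\mathbf m(\sigma)-m_0e_1|\le r_0\}$. In regime (C), put $U^0=S^N$.

**Theorem 2.** For given $S$, $\theta$, and pattern law, the positive constants $\alpha_0,\alpha_1,\beta_0,\beta_1$ and a radius $r_0>0$ can be chosen so that in each regime the following hold, for some $\kappa<1$ and $K$.

(i) For every $\delta>0$ there is $K_\delta$ such that w.h.p.
$$\sup_{0\le t\le e^{N/K_\delta}}\Big\{|m^1(\sigma(t))-m(t)|+|a(\sigma(t))-a(t)|+\max_{\mu\ge2}|m^\mu(\sigma(t))|\Big\}\le\delta .$$

(ii) There are $m_\infty$ and $a_\infty$ such that $|m(t)-m_\infty|+|a(t)-a_\infty|\le K\kappa^t$.

(iii) For every $\delta>0$ there are $t_\delta$ and $K_\delta$ such that w.h.p. the disorder has the following property. From *every* starting point in $U^0$, with probability at least $1-e^{-N/K_\delta}$, the overlap and the activity stay within $\delta$ of $m_\infty$ and $a_\infty$ for all $t_\delta\le t\le e^{N/K_\delta}$.

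(iv) W.h.p., for all $\sigma,\sigma'\in U^0$ and all $t$,
$$\|P^t(\sigma,\cdot)-P^t(\sigma',\cdot)\|_{\rm TV}\le K\sqrt N\kappa^t+e^{-N/K}.$$

In (iii) and (iv) the starting points may depend on all the patterns and on the graph.

### 3.2. A One-Step Variance Estimate

Fix a disorder satisfying Lemma 1, with $N$ so large that $\beta\max\|J_{ij}\|\le1$. Let $\tau^{js}$ be the configuration $\tau$ with $\tau_j$ replaced by $s$. Define
$$|\nabla f|^2(\tau)=\sum_{j,s}\big(f(\tau^{js})-f(\tau)\big)^2,\qquad \omega(h)^2=\max_j\sum_i\|J_{ij}\|^2\operatorname{tr}V(h_i).$$
For a sufficiently large $L$, put
$$\kappa(h,\tilde h)=\beta\big\|V(\tilde h)^{1/2}JV(h)^{1/2}\big\|+L\beta^2\|J\|\,\omega(\tilde h)\,e^{L\beta^2\omega(\tilde h)^2}. \tag{14}$$

**Lemma 4.** For every function $f$, configuration $\tau$, and field $h$,
$$|\nabla Pf|^2(\tau)\le K\operatorname{Var}_{\nu_{J\tau}}f, \tag{15}$$
$$\sum_j\operatorname{Var}_{s\sim\gamma(\cdot|h_j)}Pf(\tau^{js})\le\kappa(h,J\tau)^2\operatorname{Var}_{\nu_{J\tau}}f. \tag{16}$$

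*Proof.* Write $\tilde h=J\tau$ and $\omega=\omega(\tilde h)$, and work in $L^2(\nu_{\tilde h})$ with integration variable $\sigma$. The density of $\nu_{J\tau^{js}}$ is $Z_{js}=\prod_i(1+\ell_{i,js})$, where
$$\ell_{i,js}=\frac{\gamma(\sigma_i\,|\,\tilde h_i+J_{ij}(s-\tau_j))}{\gamma(\sigma_i\,|\,\tilde h_i)}-1$$
is centered. For real coefficients $x=(x_{js})$, put $Y=\sum x_{js}(Z_{js}-1)$. Then
$$\sum_{j,s}x_{js}\big(Pf(\tau^{js})-Pf(\tau)\big)=\operatorname{Cov}(f,Y). \tag{17}$$
Expand the products, and let $Y_k$ collect the terms containing $k$ factors $\ell$. The $Y_k$ are orthogonal.

We have $1+\ell_{i,js}=e^y/Ee^y$, where $y=\beta(\sigma_i-g(\tilde h_i))\cdot J_{ij}(s-\tau_j)$ is centered and $|y|\le L\beta\|J_{ij}\|\le L$. Consequently,
$$\|\ell_{i,js}-y\|_2\le L\|y^2\|_2\le L\beta^2\|J_{ij}\|^2\big(\operatorname{tr}V(\tilde h_i)\big)^{1/2}. \tag{18}$$
Put $u_j=\sum_sx_{js}(s-\tau_j)$ and $x_j=(x_{js})_s$. By the Cauchy–Schwarz inequality,
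$$\Big(\sum_j\|J_{ij}\|^2|x_j|\Big)^2\le L\|J\|^2\sum_j\|J_{ij}\|^2|x_j|^2.$$
Summing over the independent sites $i$ and using (18), we obtain
$$\|Y_1\|_2\le\beta\|V(\tilde h)^{1/2}Ju\|+L\beta^2\|J\|\,\omega\,|x|. \tag{19}$$

Let $M_i$ be the Gram matrix of the family $(\ell_{i,js})_{j,s}$, and let $M=\sum_iM_i$. Since $\|Y_1\|_2^2=x\cdot Mx$, the bound (19) gives $\|M\|\le L\beta^2\|J\|^2(1+\beta\omega)^2$. By (18), the diagonal entries of $M$ are at most $L\beta^2\omega^2$.

By Schur's theorem, the entrywise product $\circ$ of positive semidefinite matrices is positive semidefinite, and $\|M\circ M'\|\le\|M'\|\max\operatorname{diag}M$. Therefore
$$\|Y_k\|_2^2=\sum_{i_1<\dots<i_k}x\cdot(M_{i_1}\circ\dots\circ M_{i_k})x\le\frac{x\cdot M^{\circ k}x}{k!}\le\frac{(L\beta^2\omega^2)^{k-1}}{k!}\|M\|\,|x|^2 .$$
Summing over $k\ge2$ and adding (19), we arrive at
$$\|Y\|_2\le\beta\|V(\tilde h)^{1/2}Ju\|+L\beta^2\|J\|\,\omega\,e^{L\beta^2\omega^2}|x|. \tag{20}$$
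Since $\omega\le L\|J\|$, taking the supremum of (17) over $|x|\le1$ proves (15).

For (16), take $x_{js}=\gamma(s|h_j)\phi_j(s)$, where $\phi_j$ is centered under $\gamma(\cdot|h_j)$ and $\sum_jE\phi_j^2\le1$. The supremum of (17) over these choices is the square root of the left side of (16). We have $|x|\le1$. Also $u_j=\operatorname{Cov}(\phi_j(s),s)=V(h_j)^{1/2}z_j$ for some $z_j$ with $|z_j|^2\le E\phi_j^2$. Thus (20) is at most $\kappa(h,\tilde h)$. ∎

### 3.3. Trapping Regions

We next find a set of fields that the dynamics is unlikely to leave and on which (14) is less than one. Put $U_r=\{\sigma:|\mathbf m(\sigma)-m^*e_1|\le r\}$, with $m^*=0$ in regime (C). We say that an event holds *with overwhelming probability* (w.o.p.) if, given the disorder, it has probability at least $1-e^{-N/K}$, uniformly in the starting point.

**Lemma 5.** The constants in Theorem 2 can be chosen so that the following holds in each regime. There are $0<r'<r$, $\kappa<1$, and $n_0$, and w.h.p. there is a convex set $\mathcal H\subset\mathbb R^{Nd}$, such that:

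(T1) If $\sigma(0)\in U_r$, then $\sigma(1)\in U_{r'}$ w.o.p.

(T2) If $\sigma(0)\in U:=U_r\cup U^0$, then $\sigma(n_0)\in U_r$ and $J\sigma(n_0)\in\mathcal H$ w.o.p.

(T3) If $h\in\mathcal H$ and $\tau\sim\nu_h$, then $J\tau\in\mathcal H$ w.o.p.

(T4) $\kappa(h,\tilde h)\le\kappa$ for all $h,\tilde h\in\mathcal H$.

Moreover, the random initial state of Section 2.1 lies in $U^0$ w.h.p.

We use the following concentration inequality (ref. 21, Theorem 6.7, applied to $\pm f$). If $|\nabla f|^2\le v$ everywhere, then for every product measure $\nu$,
$$\nu\{|f-\nu f|>\delta\}\le2e^{-\delta^2/(2v)}. \tag{21}$$

Call $f$ *regular* if $|f|\le K$ and $|\nabla f|^2\le K/N$. The activity is regular. So is $\Psi(\mathbf m(\sigma))$ whenever $\Psi$, its gradient, and its Hessian are bounded on balls, uniformly in $p$. Indeed, its increments are $N^{-1/2}(A\nabla\Psi)_j\cdot(s-\sigma_j)+O(p/N^2)$.

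*Proof of Lemma 5.* In regimes (A) and (B), the last assertion follows from Lemma 1(c) once $\sqrt\alpha$ is small compared with $r_0$.

*Regime (C).* Take $\mathcal H=\mathbb R^{Nd}$, and take $r'$ so large that $U_{r'}=S^N$. Since $\omega\le L\|J\|\le L(1+\sqrt\alpha)$, property (T4) holds for small $\beta_1$. The other assertions are trivial.

*Regime (A).* Fix $\max(\lambda(m^*),\chi(m^*))<\kappa_1<\kappa<1$. Constants $K_\beta$ do not depend on $r$ or $\alpha$, and we take $\alpha\le r^2\le1$. By Lemma 1, $\|(W-B)\sigma\|\le L_0\sqrt{\alpha N}$ for all $\sigma$, with a constant $L_0$ of type $L$. Put
$$\mathcal H=\{\sqrt NAy+z:\ |y-m^*e_1|\le r,\ \|z\|\le L_0\sqrt{\alpha N}\}.$$
This convex set contains $JU_r$ and $h^*=m^*\xi^1$.

Consider the matrix $\beta A^{\mathsf T}V(h^*)A$. Its $(1,1)$ entry tends to $\lambda(m^*)$. By Lemma 1(c), the rest of its first column has norm at most $K_\beta\sqrt\alpha$. For a unit vector $y$, the number $\beta\,\tilde Ay\cdot V(h^*)\tilde Ay$ is an average of $N$ i.i.d. subexponential variables with mean $\chi(m^*)$. Bernstein's inequality and a net of $9^p$ points show that the remaining block is within $K_\beta\sqrt\alpha$ of $\chi(m^*)I$ w.h.p.

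For $h\in\mathcal H$ we have $\|h-h^*\|\le Lr\sqrt N$. So $|h_i-h_i^*|\le\sqrt r$ outside a set of at most $LrN$ sites. Applying Lemma 1(b) to this set gives
$$\|A^{\mathsf T}(V(h)-V(h^*))A\|\le K_\beta\sqrt r+L\alpha+L\Gamma(Lr).$$
We can therefore fix $r$ so small that
$$\beta\|A^{\mathsf T}V(h)A\|\le\kappa_1\qquad\text{for all }h\in\mathcal H. \tag{22}$$
Lemma 1(a),(d) give $\omega\le L\sqrt\alpha$. Hence $\kappa(h,\tilde h)\le\kappa_1+K_\beta\sqrt\alpha$ on $\mathcal H$, which is (T4) for small $\alpha$.

Let $\Phi(h)=\mathbf m(g(h))$ be the mean of $\mathbf m(\tau)$ under $\nu_h$. The mean of $|\mathbf m(\tau)-\Phi(h)|^2$ is at most $Lp/N$. By (21), $|\mathbf m(\tau)-\Phi(h)|\le L\sqrt\alpha$ w.o.p. For each fixed $u$, the law of large numbers and Lemma 1(c) give $|\Phi(u\xi^1)-F(u)e_1|\le L\sqrt\alpha$ w.h.p.

The derivative of $\Phi$ is $\beta N^{-1/2}A^{\mathsf T}V(h)$. Integrate it along the segment from $h^*$ to $h\in\mathcal H$, and use (22) and $F(m^*)=m^*$. We obtain, w.o.p.,
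$$|\mathbf m(\tau)-m^*e_1|\le\kappa_1r+K_\beta\sqrt\alpha\le\kappa r=:r'$$
for small $\alpha$. This proves (T1) and (T3).

Finally, $\Phi$ has Lipschitz constant $K_\beta/\sqrt N$. So $|\mathbf m(\sigma(0))-ue_1|\le\delta$ implies $|\mathbf m(\sigma(1))-F(u)e_1|\le K_\beta(\delta+\sqrt\alpha)$ w.o.p. Choose $n_0$ with $|F^{n_0}(m_0)-m^*|\le r/2$, and then take $r_0$ and $\alpha_0$ small. This gives (T2).

*Regime (B).* In this part $L$ may also depend on $m_0$. Put $\sigma_i^*=s^*(\xi_i^1)$. There is $\Delta>0$ such that
$$\gamma(s^*(\xi)|h)\ge1-Le^{-\beta/L}\qquad\text{if }|h-u\xi|\le2\Delta,\quad u\in\{m_0,m^*\}.$$
For the value of $u$ under consideration, call a site *bad* if $|h_i-u\xi_i^1|>2\Delta$. Let $\beta^{-5}\le\delta\le\delta_0$, with $\delta_0$ small and $\beta_0$ large. Hoeffding's inequality gives the following fact.

(∗) If $h$ has at most $\delta N$ bad sites, then w.o.p. $\tau\sim\nu_h$ differs from $\sigma^*$ at no more than $2\delta N$ sites.

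For such a $\tau$, put
$$z=J\tau-m^*\xi^1=J(\tau-\sigma^*)+(\tilde A\tilde A^{\mathsf T}-p/N)\sigma^*+o(\sqrt N).$$
Since $W=0$, Lemma 1(a),(b) yield, for all $|\Lambda|\le\delta N$,
$$\|z_\Lambda\|\le L\Gamma(\delta)\sqrt N\le\tfrac12\Delta\sqrt{\delta N}.$$
The last inequality holds for small $\delta_0$ and $\alpha_1$, because $\alpha\log(e/\delta)\le6\alpha_1$. Let $\Lambda$ consist of the $\lfloor\delta N\rfloor$ sites with largest $|z_i|$. Then $|z_i|\le\Delta$ outside $\Lambda$. Hence $J\tau\in\mathcal H_{\delta/2}$, where
$$\mathcal H_\delta=\Big\{h:\ \sum_i\big(|h_i-m^*\xi_i^1|-\Delta\big)_+^2\le\Delta^2\delta N\Big\}.$$

This set is convex, and its elements have at most $\delta N$ bad sites for $u=m^*$. So one step leads from $\mathcal H_\delta$ into $\mathcal H_{\delta/2}$ w.o.p. The set $\mathcal H=\mathcal H_{\beta^{-5}}$ thus satisfies (T3). It is reached from $\mathcal H_{\delta_0}$ in a bounded number of steps, and only finitely many values of $\delta$ are used.

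For $h,\tilde h\in\mathcal H$, both covariances are at most $Le^{-\beta/L}$ outside a set of $2\beta^{-5}N$ sites. Apply Lemma 1(b) to this set, with the site $j$ added when bounding $\omega$. Both $\|V(\tilde h)^{1/2}JV(h)^{1/2}\|$ and $\omega(\tilde h)$ are then at most $L\Gamma(\beta^{-5})+Le^{-\beta/L}$. This is $o(\beta^{-2})$ as $\beta\to\infty$. So (T4) holds with $\kappa=1/2$ if $\beta_0$ is large.

Now let $|\mathbf m(\sigma)-ue_1|\le r$ with $u\in\{m_0,m^*\}$, and let $\alpha\le r^2$. Then $\|J\sigma-u\xi^1\|\le Lr\sqrt N$, so there are at most $\delta_rN$ bad sites, with $\delta_r=Lr^2$. By (∗) and Lemma 1(b),(c), the next configuration $\tau$ satisfies, w.o.p., $J\tau\in\mathcal H_{\delta_0}$ and
$$|\mathbf m(\tau)-m^*e_1|\le Lr\big(\alpha+\Gamma(2\delta_r)\big)^{1/2}+L\sqrt\alpha\le r/2 .$$
Here we first take $r$ small, then $\alpha_1$ small and $\beta_0$ large. This proves (T1) and (T2), with $r_0=r$ and $r'=r/2$. ∎

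### 3.4. Proof of Theorem 2

For any function $f$, put $W_k=\sup_{h\in\mathcal H}\operatorname{Var}_{\nu_h}P^kf$. By the Efron–Stein inequality, $\operatorname{Var}_{\nu_h}Pf$ is at most the $\nu_h$-mean of the left side of (16). Hence (T3) and (T4) give
$$W_{k+1}\le\kappa^2W_k+N\|f\|_\infty^2e^{-N/K}.$$

Along the segment between $h,\tilde h\in\mathcal H$, the derivative of the mean of $P^kf$ is $\beta\operatorname{Cov}(P^kf,(\tilde h-h)\cdot\tau)$. Since $\mathcal H$ is convex, its modulus is at most $L\beta\|\tilde h-h\|W_k^{1/2}$. Fields of configurations have norm at most $K\sqrt N$. Using (T2), we conclude that for $\sigma,\sigma'\in U$ and $k>n_0$,
$$|P^kf(\sigma)-P^kf(\sigma')|\le K\kappa^k\sqrt{NW_0}+\|f\|_\infty e^{-N/K}. \tag{23}$$
Taking $|f|\le1$ proves (iv).

Now let $f$ be regular, so that $NW_0\le K$. By (15), $P^jf$ is regular for each fixed $j$. Write
$$f(\sigma(k))-P^kf(\sigma(0))=\sum_{j=1}^k\big(P^{k-j}f(\sigma(j))-P^{k-j+1}f(\sigma(j-1))\big)$$
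and apply (21) to each term. For fixed $k$, the sum is at most $\kappa^k$ in modulus, except with probability $e^{-N/K_k}$. Together with (23), this gives for all $\sigma,\sigma'\in U$
$$\Pr\nolimits_\sigma\{|f(\sigma(k))-P^kf(\sigma')|>K\kappa^k\}\le e^{-N/K_k}. \tag{24}$$
Here $\Pr_\sigma$ refers to the chain started at $\sigma$ with the disorder fixed, and $K$ does not depend on $k$.

Suppose that, for the random initial state of Section 2.1, $f(\sigma(k))$ tends in probability to a constant $f_k$ for each $k$. This initial state lies in $U$ w.h.p. By (24), $|P^kf(\sigma')-f_k|\le K\kappa^k$ on $U$ w.h.p., and therefore w.h.p.
$$\sup_{\sigma\in U}\Pr\nolimits_\sigma\{|f(\sigma(k))-f_k|>K\kappa^k\}\le e^{-N/K_k}. \tag{25}$$

By (T1) and (T2), a chain started in $U$ stays in $U_r$ from time $n_0$ to time $e^{N/K}$ w.o.p. Apply (25) from each time $t-k$ and take a union bound. After enlarging $K_k$, we find that from every point of $U$, with probability at least $1-e^{-N/K_k}$,
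$$|f(\sigma(t))-f_k|\le K\kappa^k\qquad\text{for all }\ k+n_0\le t\le e^{N/K_k}. \tag{26}$$
Letting $N\to\infty$ at fixed $t$ gives $|f_t-f_k|\le K\kappa^k$ for $t\ge k+n_0$. So $f_k$ has a limit $f_\infty$, and $|f_k-f_\infty|\le K\kappa^k$.

By Theorem 1, this applies to $f=m^1$, to $f=a$, and to $f=\sum_{\mu\ge2}(m^\mu)^4$, for which $f_k=0$. This proves (ii). Taking $k$ large in (26) proves (iii), and also (i) for $t\ge k+n_0$. Theorem 1 covers the finitely many earlier times. ∎

## 4. FIXED-POINT EQUATIONS FOR SYMMETRIC NETWORKS

For $\rho=\varepsilon=0$, the limit $(m_\infty,a_\infty)$ is a fixed point of the recursion defined by (7). With symmetric couplings the field (4) depends on the whole past. Nevertheless, the limit obeys four closed equations.

Let $z$ be a standard Gaussian vector independent of $\xi$. Let $\langle\cdot\rangle$ denote the average over $(s_1,s_2)\in S^2$ with weight proportional to
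$$\exp\Big\{\beta(s_1+s_2)\cdot(\xi m+\sqrt{\hat q}\,z)-\beta\theta(s_1)-\beta\theta(s_2)+\frac{\beta^2}4\sum_\pm\hat v_\pm|s_1\pm s_2|^2\Big\}. \tag{27}$$

**Theorem 3.** In the regimes of Theorem 2, suppose that $c_{ij}=c_{ji}$. Then $m_\infty=m$ and $a_\infty=q+(v_++v_-)/2$, where $(m,q,v_+,v_-)$ solves
$$m=E\,\xi\cdot\langle s_1\rangle,\qquad q=E|\langle s_1\rangle|^2,\qquad v_\pm=\tfrac12E\big(\langle|s_1\pm s_2|^2\rangle-|\langle s_1\pm s_2\rangle|^2\big), \tag{28}$$
with
$$\hat q=\alpha q\Big(1-\rho+\frac\rho{(1-\beta v_+)^2}\Big),\qquad \hat v_\pm=\alpha v_\pm\Big(1-\rho+\frac\rho{1\mp\beta v_\pm}\Big). \tag{29}$$
If $\rho>0$, then $\beta v_+<1$. If $\rho=0$, the fractions are omitted.

Equations of this kind were obtained by the replica method in refs. 6 and 22. Our argument is a static cavity computation as in refs. 13 and 23, with the self-averaging supplied by the dynamics.

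*Proof.* Let $\Pi$ be the probability measure on pairs $(\sigma,\tau)$ proportional to
$$\exp\beta\Big(\tau\cdot J\sigma-\sum_i\theta(\sigma_i)-\sum_i\theta(\tau_i)\Big).$$
It is symmetric, and the conditional law of $\tau$ is $P(\sigma,\cdot)$. Let $\Pi_r$ be $\Pi$ conditioned on $U_r\times U_r$. By (T1), up to errors $e^{-N/K}$ in total variation, $\Pi_r$ is carried by $U_{r'}\times U_{r'}$, its conditional law is $P$, and its marginal is $P$-invariant.

*Self-averaging.* By (25) and the near-invariance, each function $f$ treated there tends to $f_\infty$ in probability under $\Pi_r$. In particular, $m^1(\sigma)\to m:=m_\infty$ and $\max_{\mu\ge2}|m^\mu(\sigma)|\to0$.

Let $\mathcal B$ be either of the forms $[\cdot,\cdot]$ and $[\cdot,\cdot]'$. The function $\mathcal B(\sigma,\sigma)$ is regular. So is $\mathcal B(\sigma,g(J\sigma))$. To see this, split its increment into the change of the first argument, the change of the second, and a cross term. The first two are increments of regular functions, the second by (15), and the cross term is $O(1/N)$.

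By (21), $\mathcal B(\sigma,\tau)-\mathcal B(\sigma,g(J\sigma))\to0$ when $\tau\sim P(\sigma,\cdot)$. Since $\mathcal K_N$ converges, (25) applies to both functions. Thus $\mathcal B(\sigma,\sigma)$ and $\mathcal B(\sigma,\tau)$ have deterministic limits under $\Pi_r$.

Next let $\tilde\sigma$ be an independent copy of $\sigma$, given the disorder. Let $\bar\sigma$ be the mean configuration after $k>n_0$ steps from some point of $U$. Apply (24) to each argument of $\mathcal B$ in turn. W.h.p., both $\mathcal B(\sigma,\tilde\sigma)$ and $\mathcal B(\sigma(k),\sigma(2k))$ are within $K\kappa^k$ of $\mathcal B(\bar\sigma,\bar\sigma)$. The second has a deterministic limit, and $k$ is arbitrary. So the first has one as well. We write
$$[\sigma,\tilde\sigma]\to q,\qquad[\sigma,\sigma]\to q+v_0,\qquad[\sigma,\tau]\to q+v_1,\qquad v_\pm=v_0\pm v_1,$$
and use primed letters for the form $[\cdot,\cdot]'$. The numbers $q,q',v_\pm,v_\pm'$ are nonnegative, being limits of squared means and of variances. Put
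$$\hat q=q'+\alpha(1-\rho)q,\qquad \hat v_\pm=v_\pm'+\alpha(1-\rho)v_\pm . \tag{30}$$

*The cavity step.* Delete neuron $N$ and fix $r'<r''<r$. Let $\Omega$ be the event that both reduced configurations lie in the set $U_{r''}$ of the reduced network. Deleting a neuron changes $\mathbf m$ by $o(1)$, so $U_{r'}^2\subset\Omega\subset U_r^2$. Hence $\Pi(\cdot|\Omega)$ is exponentially close to $\Pi_r$.

Let $\Pi^\circ$ be the pair measure of the reduced network conditioned on $\Omega$. It has the self-averaging limits just found, and it is independent of the disorder at site $N$. The measure $\Pi(\cdot|\Omega)$ is obtained from $\Pi^\circ$ by adjoining $(\sigma_N,\tau_N)=(s_1,s_2)$ with weight
$$\exp\beta\big(s_2\cdot h_N(\sigma)+s_1\cdot h_N(\tau)-\theta(s_1)-\theta(s_2)\big),\qquad h_N(\sigma)=(J\sigma)_N, \tag{31}$$
and normalizing.

Take finitely many independent samples from $\Pi^\circ$. Lindeberg's theorem and (11), applied as in Lemma 3, show that their fields converge jointly in law. For each sample the limit has the form
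$$\big(h_N(\sigma),h_N(\tau)\big)\to\big(\xi m+z'+z''+\zeta_k'+\zeta_k''\big)_{k=1,2}.$$
The centered Gaussian vectors $z'$ and $z''$ are common to all samples, with variances $q'$ and $\alpha(1-\rho)q$ in each component. The Gaussian pairs $\zeta'$ and $\zeta''$ are drawn afresh for each sample. The pair $\zeta'$ has variance $v_0'$ and covariance $v_1'$, and $\zeta''$ has variance $\alpha(1-\rho)v_0$ and covariance $\alpha(1-\rho)v_1$. All these objects are independent. The primed terms are the limit of the part $h_N'$ of the field.

On an event of high probability, the fields have bounded exponential moments with respect to the disorder at site $N$, uniformly in the sample. This follows from Lemma 1 and the Hoeffding and Bernstein bounds. So the $\Pi^\circ$-average of (31), possibly multiplied by a component of $h_N'$, is approximated by an average over $n$ samples with mean square error $K/n$, uniformly in $N$. Letting $N\to\infty$ and then $n\to\infty$, these averages converge jointly in law to the corresponding integrals over $\zeta'$ and $\zeta''$. Integrating (31) gives the weight (27), with $z'+z''=\sqrt{\hat q}\,z$.

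The limiting normalization is positive, so the normalized averages converge in law too. They are bounded in $L^2$ on an event of high probability, by exchangeability and the bound $\|h'\|^2\le KN$. Their expectations on this event therefore converge. By exchangeability again, these expectations are those of averages over all sites. This proves (28).

*Closing the equations.* Given $(s_1,s_2)$, the weight (31) gives $\zeta_1'$ the mean $\beta(v_0's_2+v_1's_1)$. Gaussian integration by parts gives $E\,z'\cdot\langle s_1\rangle=\beta q'v_+$. Apply the identity (13) to the configuration $\sigma$ with $y=\tilde\sigma$. We find
$$q'-\alpha\rho q=\beta q'v_++\beta v_+'q .$$
Apply it with $y=\sigma$ and with $y=\tau$, and subtract the preceding equation:
$$v_0'-\alpha\rho v_0=\beta(v_0'v_1+v_1'v_0),\qquad v_1'-\alpha\rho v_1=\beta(v_0'v_0+v_1'v_1).$$
Thus $v_\pm'(1\mp\beta v_\pm)=\alpha\rho v_\pm$.

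The weight (27) is positive everywhere, so $v_+>0$. If $\rho>0$, then $v_+'\ge0$ forces $\beta v_+<1$, and we get $q'=\alpha\rho q/(1-\beta v_+)^2$. If $\rho=0$, then $D'=0$ in Section 2.4, so all primed limits vanish. In both cases (30) becomes (29). ∎

## 5. DISCUSSION OF THE RESULTS

We first consider the Potts network. With $y=[1+(Q-1)e^{-\beta Qu}]^{-1}$, a direct calculation gives
$$F(u)=Qy-1,\qquad\lambda(u)=\beta Q^2y(1-y),\qquad\lambda(u)-\chi(u)=\beta\,\frac{Q(Q-2)}{Q-1}(1-y)(Qy-1).$$
So $\chi(u)\le\lambda(u)$ for $u\ge0$.

Let $T_M$ be the supremum of the temperatures at which $F$ has a positive fixed point. For $Q=3$ one has $T_M\approx2.185$ (ref. 1). For $T<T_M$, monotonicity in $\beta$ gives $F(u)>u$ for some $u>0$. The function $F(u)-u$ vanishes at $0$ and has at most three zeros counted with multiplicity, because $F''$ has a single simple zero. Its largest zero $m^*$ is therefore simple, with $\lambda(m^*)<1$. Since $F$ is increasing, $m^*$ attracts every $m_0$ above the next lower fixed point.

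Hence regime (A) applies for every $Q$, every $0<T<T_M$, and every initial overlap in the zero-loading basin of the retrieval state. Regime (B) applies to every $m_0>0$, with $s^*(\xi)=\xi$ and $m^*=Q-1$.

For the Q-Ising network, the quantities in (A) are finite sums that can be evaluated for any pattern law. For $Q=3$, the condition on the maximizers in (B) holds whenever $0<b<1$ and the initial overlap, in the normalization of ref. 1, exceeds $b$. The configuration $\sigma^*$ is then the stored pattern.

The time scale in Theorem 2 has the best possible order. Since $\sum_i|h_i|\le KN$, every transition has probability at least $e^{-KN}$. Thus, w.h.p., any prescribed configuration is visited during $e^{2KN}$ steps, and no uniform approximation can last that long.

For $Q=2$, replica theory predicts that the retrieval state breaks replica symmetry below a temperature of roughly $e^{-1/(2\alpha)}$ (ref. 24). This suggests that the condition $\alpha\log\beta\le\alpha_1$ in (B) has the right order, but we have not proved this. We do not claim that $\alpha_0$ or $\alpha_1/\log\beta$ is close to the storage capacity. Zero temperature and connectivities below $(\log N)^3$ are not treated here.

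## REFERENCES

1. D. Bollé, B. Vinck, and V. A. Zagrebnov, *J. Stat. Phys.* **70**:1099 (1993).
2. B. Derrida, E. Gardner, and A. Zippelius, *Europhys. Lett.* **4**:167 (1987).
3. D. Bollé, G. Jongen, and G. M. Shim, Parallel dynamics of fully connected Q-Ising neural networks, arXiv:cond-mat/9704089.
4. D. Bollé, J. Busquets Blanco, and T. Verbeiren, The signal-to-noise analysis of the Little–Hopfield model revisited, arXiv:cond-mat/0307499.
5. A. C. C. Coolen, Statistical mechanics of recurrent neural networks II. Dynamics, arXiv:cond-mat/0006011.
6. D. Bollé, R. Erichsen, and T. Verbeiren, Synchronous versus sequential updating in the three-state Ising neural network with variable dilution, arXiv:cond-mat/0507444.
7. A. Basu, C. Orientale Caputo, F. L. Metz, and A. Treves, Dynamical mean-field theory of latching Potts networks, arXiv:2611.16999.
8. M. Celentano, C. Cheng, and A. Montanari, The high-dimensional asymptotics of first order methods with random data, arXiv:2112.07572.
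9. Q. Han, Entrywise dynamics and universality of general first order methods, arXiv:2406.19061.
10. Y. Dandi, D. Gamarnik, F. Pernice, and L. Zdeborová, Sequential dynamics in Ising spin glasses, arXiv:2506.09877.
11. C. M. Newman, *Neural Networks* **1**:223 (1988).
12. J. Komlós and R. Paturi, *Neural Networks* **1**:239 (1988).
13. M. Talagrand, *Probab. Theory Relat. Fields* **110**:177 (1998).
14. A. Bovier and V. Gayrard, Metastates in the Hopfield model in the replica symmetric regime, *Math. Phys. Anal. Geom.* **1**:107 (1998).
15. R. Eldan, F. Koehler, and O. Zeitouni, *Probab. Theory Relat. Fields* **182**:1035 (2022).
16. S. Wang, Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at β < 1/2, arXiv:2608.22159.
17. V. Paliy and Y. Sohn, Rapid mixing within a phase for Ising models, arXiv:2610.23777.
18. Z. Fan, T. Misiakiewicz, L. Wang, and G. G. Wen, Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model, arXiv:2607.10102.
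19. A. S. Bandeira and R. van Handel, *Ann. Probab.* **44**:2479 (2016).
20. M. Mézard, G. Parisi, and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, Singapore, 1987).
21. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, Oxford, 2013).
22. J. F. Fontanari and R. Köberle, *J. Phys. (Paris)* **49**:13 (1988).
23. L. Pastur, M. Shcherbina, and B. Tirozzi, *J. Stat. Phys.* **74**:1161 (1994).
24. D. J. Amit, H. Gutfreund, and H. Sompolinsky, *Ann. Phys.* **173**:30 (1987).
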